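# Limits of adaptation for universal kernel-type estimation under martingale difference noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $k$ variables with Hölder exponent $\alpha\le 1$ is estimated in the uniform norm from $n$ observations on a design of mesh $O(n^{-1/k})$. The errors are martingale differences with bounded moments of order $p\ge2$. The universal kernel-type estimators of Linke, Borisov and Ruzankin need both $\alpha$ and $p$ to set their window. For an arbitrary family of pairs $(\alpha,p)$, we find all power rates that one estimator can attain simultaneously at a fixed confidence level. The criterion is explicit and involves no logarithmic loss. Either parameter alone may be unknown at no cost, but not knowing both can cost every estimator a power of $n$. For $\alpha_0\le1/2$, the minimax rates are simultaneously attainable on $[\alpha_0,1]\times[p_0,\infty)$ if and only if $p_0\ge 2+k/\alpha_0$. We also allow the errors to depend on a random regression function. On compact rectangles with $p_0\ge2+k/\alpha_0$, and for designs numbered along a coordinate, adaptation then costs exactly the replacement of $n$ by $n/\log\log n$.

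## 1. Introduction

Consider the observations
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $f$ is an unknown continuous function on $\Theta=[0,1]^k$. The errors $\xi_i$ form a martingale difference sequence, which may depend on $n$, and $\sup_i\mathbf E|\xi_i|^p<\infty$ for some $p\ge2$. Nothing is assumed about their conditional moments.

Linke, Borisov and Ruzankin (2023), referred to below as LBR, studied this model for $p>k$, extending the univariate results of Borisov et al. (2021). Their kernel estimator weights the observations by the volumes of the cells of a partition. With window $\varepsilon$ and a design of mesh $\delta_n$, its uniform error is at most
$$\omega_f(\varepsilon)+O_p\big(\delta_n^{k/2}\varepsilon^{-k(1/2+1/p)}\big), \tag{2}$$
where $\omega_f$ is the modulus of continuity. If $\omega_f(\varepsilon)\le\varepsilon^\alpha$ and $\delta_n=O(n^{-1/k})$, the best window gives the rate $n^{-\gamma}$, where
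$$\gamma=\gamma(\alpha,p):=\frac{\alpha}{2\alpha+k+2k/p}.$$
This window depends on two unknown quantities, $\alpha$ and $p$. In their computations, LBR select the window by cross-validation. Our goal is to find out how much of the rate $n^{-\gamma}$ survives when the window, or the whole estimator, has to be chosen from the data.

For independent Gaussian errors, the optimal uniform rate is $(\log n/n)^{\alpha/(2\alpha+k)}$ (Stone, 1982), and it is classical that $\alpha$ need not be known (see Lepski, 1991). The closest adaptive result for martingale errors that we know of is due to Delattre and Gaïffas (2011). It concerns estimation at a point under a conditional sub-Gaussian bound. For recent uniform upper bounds with heterogeneous dependent data, see Matsuoka and Torrent (2026). Failure of adaptation to an unknown moment order is known for heavy-tailed bandits (Genalti et al., 2024). We know of no earlier description of the simultaneously attainable rates in model (1).

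We show that the answer is governed by a second exponent,
$$\Gamma(\alpha,p):=\Big(1-\frac1p\Big)\frac{\alpha}{\alpha+k}.$$
Martingale noise with $p$ moments can imitate an $\alpha$-Hölder bump of height of order $n^{-\Gamma(\alpha,p)}$ exactly, with probability at least $3/4$. Thus a smooth function with heavy-tailed noise can be confused with a rough function with light-tailed noise. Our main theorem says that this is the only obstacle to adaptation.

Several tools are borrowed. Hiding a shift behind a rare large value goes back to Bahadur and Savage (1956); see also Devroye et al. (2016). We compare estimators by Lepski's method, and we use exponential supermartingales of the kind studied by de la Peña et al. (2004). An iterated logarithm as a price of adaptation is familiar from testing (Spokoiny, 1996). The new ingredient in the upper bound is a rule that accepts evidence of roughness only from places where the observations are small. It then uses the selected window everywhere.

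Section 2 states the criterion. Section 3 constructs the estimator. Section 4 treats errors that depend on the regression field. Section 5 concludes, and all proofs are in Section 6.

## 2. Main assumptions and results

We write $\|\cdot\|$ for the sup-norm in $\mathbb R^k$ and $\|\cdot\|_\infty$ for the uniform norm on $\Theta$. Limits are taken as $n\to\infty$. The design is nonrandom, lies in $\Theta$, may depend on $n$, and satisfies the following condition.

**(D)** *For some constant $D$, we have $\delta_n:=\sup_{t\in\Theta}\min_i\|t-X_i\|\le Dn^{-1/k}$.*

For $\alpha\in(0,1]$, $p\ge2$ and $A\ge1$, let $\mathcal P(\alpha,p,A)$ be the class of models (1) in which $f$ is nonrandom, the errors are martingale differences, and
$$\|f\|_\infty\le A,\qquad |f(s)-f(t)|\le A\|s-t\|^\alpha,\qquad \max_i\mathbf E|\xi_i|^p\le A^p .$$
For $\theta=(\alpha,p)$, put $\mathcal P(\theta):=\mathcal P(\alpha,p,1)$.

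Let $\mathcal A\subset(0,1]\times[2,\infty)$. Rates $r_n(\theta)$ are called *attainable on $\mathcal A$* if, for every $\eta>0$, there are estimators $\hat f_n$, not depending on $\theta$, such that each $\theta\in\mathcal A$ has a constant $C$ with
$$\limsup_n\ \sup_{\mathcal P(\theta)}\mathbf P\big(\|\hat f_n-f\|_\infty>Cr_n(\theta)\big)\le\eta .$$

**Theorem 1.** *Let (D) hold, let $\mathcal A$ be any subset of $(0,1]\times[2,\infty)$, and let $g:\mathcal A\to(0,\infty)$. The rates $n^{-g(\theta)}$ are attainable on $\mathcal A$ if and only if, for all $\theta=(\alpha,p)$ and $\theta'=(\alpha',p')$ in $\mathcal A$,*
$$g(\theta)\le\gamma(\alpha,p), \tag{3}$$
$$\min\{g(\theta),g(\theta')\}\le\Gamma(\alpha,p'). \tag{4}$$
*The conditions are necessary for every design of $n$ points, even without (D).*

**Remark 1.** Condition (3) is the elementary part: it says that $n^{-\gamma}$ is the minimax rate on one class. The substance of the theorem is (4) and its sufficiency. The exponent printed in Example 2 of LBR has $\alpha$ instead of $2\alpha$ in the denominator. Their window equation gives $\gamma$, and by (3) no larger exponent is possible.

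**Remark 2.** The upper bounds in Theorems 1 and 2 are uniform over the designs satisfying (D) with a given $D$. By conditioning, they extend to a random field and a random design that almost surely satisfy our assumptions and are jointly independent of the errors. As in LBR, the design may have any dependence structure and may depend on $f$.

Direct calculation gives
$$\gamma(\alpha,p)\le\Gamma(\alpha,p),\qquad\text{and}\qquad \frac{\alpha}{2\alpha+k}\le\Gamma(\alpha,p)\iff p\ge2+\frac k\alpha . \tag{5}$$

**Corollary 1.** *Under (D), the minimax rates $n^{-\gamma(\theta)}$ are attainable on every family that is totally ordered coordinatewise. In particular, this holds if only one of $\alpha$ and $p$ is unknown.*

**Corollary 2.** *Let (D) hold, $0<\alpha_0\le1/2$ and $p_0\ge2$. The minimax rates are attainable on $[\alpha_0,1]\times[p_0,\infty)$ if and only if $p_0\ge2+k/\alpha_0$.*

*Example.* Let $k=1$. Lipschitz functions with two noise moments have minimax rate $n^{-1/4}$. Functions of Hölder exponent $1/2$ with four noise moments have minimax rate $n^{-1/5}$. Since $\Gamma(1/2,2)=1/6$, no estimator has an exponent above $1/6$ on both classes. The maximal attainable pairs of exponents are $(1/4,1/6)$ and $(1/6,1/5)$.

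The next assertion shows that procedures which adapt fully under Gaussian noise have no polynomial rate in model (1).

**Corollary 3.** *Suppose that, for i.i.d. standard Gaussian errors, estimators $\hat f_n$ have uniform error $O_p(n^{-\alpha/(2\alpha+k)+u})$, uniformly over the unit $\alpha$-Hölder ball, for all $\alpha\in(0,1]$ and $u>0$. Then, for all $p\ge2$ and $u>0$, there are martingale difference errors with $\sup_{n,i}\mathbf E|\xi_i|^p<\infty$ such that, for $f\equiv0$,*
$$\liminf_n\mathbf P(\|\hat f_n\|_\infty>n^{-u})\ge3/4 .$$

## 3. The adaptive estimator

Let $\mathcal B_l$ be the partition of $\Theta$ into dyadic cubes of side $2^{-l}$. Take the largest $\ell$ with $2^{-\ell-1}>Dn^{-1/k}$. Every cube of $\mathcal B_\ell$ contains a design point. Keep one point in each cube and discard the others. The retained errors are still martingale differences, and their number is of order $n$. So, in this section and in the proofs of upper bounds, we assume that $n=2^{k\ell}$.

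A cube $B\in\mathcal B_l$ contains $N_l:=n2^{-kl}$ points. We write $i\in B$ for $X_i\in B$, and $\bar Y_B$, $\bar f_B$, $\bar\xi_B$ for averages over these points. Let $f_l^*$ equal $\bar Y_B$ on each $B\in\mathcal B_l$. This is a local constant estimator with equal cell volumes and a dyadic window. It remains to select $l$.

Put $l_0:=\lceil\sqrt\ell\,\rceil$ and $L:=8\log n$. We consider levels $l_0\le l\le\ell$ and target accuracies $2^{-j}$ with $l_0\le j\le k\ell$. For a cube $B$, let $B^*$ be the cube of $\mathcal B_{l_0}$ containing it. Put
$$Z_i:=|Y_i|+L,\qquad y_{jl}:=2^{-j}N_l .$$
The procedure depends on nonrandom thresholds $T_j\ge1$.

1. Call $B\in\mathcal B_l$ *$j$-quiet* if
$$y_{jl}\ge T_j,\qquad \sum_{i\in B}Z_i^2\le (y_{jl}/L)^2,\qquad \max_{i\in B^*}Z_i\le y_{jl}/L .$$

2. Reject level $l$ for target $j$ if there are $j$-quiet cubes $B\in\mathcal B_l$ and $B'\subset B$ with $|\bar Y_B-\bar Y_{B'}|>3\cdot2^{-j}$. Let $\hat l_j$ be the smallest level not rejected, which exists because $\ell$ is never rejected. Put $\tilde f_j:=f^*_{\hat l_j}$.

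3. Let $\hat\jmath$ be the largest $j$ such that $\|\tilde f_j-\tilde f_{j'}\|_\infty\le14\cdot2^{-j'}$ for all $l_0\le j'\le j$. Put $\hat f_n:=\tilde f_{\hat\jmath}$.

The thresholds used for Theorem 1 depend on $\mathcal A$, $g$ and $\eta$. There is also a choice that requires only a lower bound for $p$.

**Theorem 2.** *Let (D) hold, let $p_0\ge2$, and put $T_j:=n^{1/p_0}\log n$. For all $\alpha\in(0,1]$, $p\ge p_0$ and $A\ge1$, uniformly over $\mathcal P(\alpha,p,A)$,*
$$\|\hat f_n-f\|_\infty=O_p\Big(n^{-\gamma(\alpha,p)}+\big(n^{1/p_0-1}\log n\big)^{\alpha/(\alpha+k)}\Big).$$
*In particular, the error is $O_p(n^{-\gamma(\alpha,p)})$ whenever $p_0\ge2+k/\alpha$.*

## 4. Errors depending on the regression field

LBR assume that the errors are independent of the random field $f$. Let us drop this assumption. Denote by $\mathcal P^*(\theta)$ the class of models in which:

- $f$ is random and almost surely satisfies the bounds defining $\mathcal P(\theta)$;
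- the errors are martingale differences for a filtration whose initial $\sigma$-field makes $f$ measurable;
- $\max_i\mathbf E|\xi_i|^p\le1$.

For instance, the scale of $\xi_i$ may now depend on $f(X_i)$.

**Theorem 3.** *Let (D) hold, and let $\mathcal A=[\alpha_0,1]\times[p_0,p_1]$, where $0<\alpha_0<1$ and $2+k/\alpha_0\le p_0<p_1<\infty$. With $\mathcal P^*$ in place of $\mathcal P$, the following assertions hold.*

*(a) The minimax rate on each single class is still $n^{-\gamma(\theta)}$.*

*(b) The rates $(\log\log n/n)^{\gamma(\theta)}$ are attainable on $\mathcal A$.*

*(c) Suppose that the design is numbered so that the first coordinates of $X_1,\dots,X_n$ are nondecreasing. Then no rates satisfying $r_n(\theta)=o\big((\log\log n/n)^{\gamma(\theta)}\big)$ for every $\theta\in\mathcal A$ are attainable on $\mathcal A$.*

By Theorem 2, the iterated logarithm is absent on the same rectangle when the errors are independent of $f$.

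## 5. Conclusion

The rate given by (2) can be kept with a data-driven window on a family of classes exactly when (4) holds with $g=\gamma$. Otherwise every estimator loses a power of $n$ on some class, and Theorem 1 lists the possible compromises. Independence of the noise and the field does not affect the rate on one class, but it does affect adaptation. We have not treated $\alpha>1$, and we do not know whether Theorem 3(c) holds for every numbering of the design.

## 6. Proofs

Below, $c$ and $C$ are positive constants depending only on $k$, $D$ and the parameters of the classes involved. The symbol $\mathbf E_i$ denotes conditional expectation given the past before time $i$.

### Lower bounds in Theorem 1

**Lemma 1.** *For every design and every estimator,*
$$\sup_{\mathcal P(\alpha,p)}\mathbf P(\|\hat f-f\|_\infty\ge cn^{-\gamma})\ge3/8 .$$

*Proof.* Put $h:=1/\lceil n^{\gamma/\alpha}\rceil$ and divide $\Theta$ into open cubes of side $h$. At least half of them contain at most $2nh^k$ design points. Call these cubes sparse. Put
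$$f(t):=c_0\sum_B w_B\,\mathrm{dist}(t,\mathbb R^k\setminus B)^\alpha ,$$
where $c_0\le1$ and the $w_B$ are independent and uniform on $\{0,1\}$. Every such function belongs to the unit Hölder ball.

Independently, choose a sparse cube $B$ uniformly at random. Put $\xi_i:=\sigma\zeta_i\mathbf 1(X_i\in B)$, where the $\zeta_i$ are i.i.d. standard Gaussian and $\sigma^{-p}=2h^k\mathbf E|\zeta_1|^p$. These errors are martingale differences with $\mathbf E|\xi_i|^p\le1$.

Condition on $B$ and on all $w_{B'}$ with $B'\ne B$. The two values of $w_B$ give Gaussian laws whose squared standardized distance is at most
$$2nh^kc_0^2h^{2\alpha}\sigma^{-2}\le Cc_0^2\,nh^{\alpha/\gamma}\le Cc_0^2 .$$
For small $c_0$, their total variation distance is at most $1/4$. The two functions differ by $c_0(h/2)^\alpha$ in the uniform norm. So the error is at least half of this with probability at least $3/8$. Averaging completes the proof. $\square$

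**Lemma 2.** *Let $\zeta_i$ be either zero or i.i.d. standard Gaussian, and put $r:=2^{-k-3}n^{-\Gamma(\alpha,p)}$. For every design there are martingale differences $\xi_i$, independent of $\{\zeta_i\}$, with $\mathbf E|\xi_i|^p\le1$, such that every estimator satisfies*
$$\mathbf P_{0,\,\xi+\zeta}(\|\hat f\|_\infty\ge r)+\sup_f\mathbf P_{f,\,\zeta}(\|\hat f-f\|_\infty\ge r)\ge3/4 .$$
*Here the subscripts indicate the regression function and the errors, and the supremum is over the unit $\alpha$-Hölder ball.*

*Proof.* Put
$$h:=n^{-(1-1/p)/(\alpha+k)},\qquad \pi:=\frac1{4n(2h)^k},\qquad \phi_x(t):=2^{-k-2}(h-\|t-x\|)_+^\alpha .$$
Then $\pi\le1$, the function $\phi_x$ lies in the unit Hölder ball, and $\|\phi_x\|_\infty=2r$ for $x\in\Theta$.

Let $x$ be uniform on $\Theta$. Let $I_i$ be Bernoulli variables with mean $\pi$, independent of each other and of $x$. Put
$$\xi_i:=\phi_x(X_i)(1-I_i/\pi).$$
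Given $x$, these variables are independent and centered, so they are martingale differences. We have $\mathbf E|1-I_i/\pi|^p\le2\pi^{1-p}$ and $\mathbf P(\phi_x(X_i)\neq0)\le(2h)^k$. Hence
$$\mathbf E|\xi_i|^p\le(2h)^k\,2^{-(k+2)p}h^{\alpha p}\cdot2\pi^{1-p}\le n^{p-1}h^{(\alpha+k)p}=1 .$$

The probability that $I_i=1$ and $\phi_x(X_i)\ne0$ for some $i$ is at most $n\pi(2h)^k=1/4$. Outside this event, $\xi_i+\zeta_i=\phi_x(X_i)+\zeta_i$ for all $i$. The two models then produce the same data, and the estimate is at distance at least $r$ from either $0$ or $\phi_x$. Average over $x$. $\square$

*Necessity in Theorem 1.* Take $\eta=1/4$. Lemma 1 gives (3). Apply Lemma 2 with $(\alpha,p')$ and $\zeta=0$. Its first model lies in $\mathcal P(\theta')$, and its other models lie in $\mathcal P(\theta)$. If (4) failed, the sum of the two probabilities would be at most $1/2+o(1)$, a contradiction. $\square$

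### Upper bounds in Theorems 1 and 2

We use three standard inequalities. The first is due to Rio (2009, Theorem 2.1): for martingale differences and $p\ge2$,
$$\mathbf E\Big|\sum\xi_i\Big|^p\le\Big((p-1)\sum(\mathbf E|\xi_i|^p)^{2/p}\Big)^{p/2}. \tag{6}$$
The second is the dual form of Doob's inequality (see Burkholder et al., 1972): for nonnegative $u_i$,
$$\mathbf E\Big(\sum\mathbf E_iu_i\Big)^p\le p^p\,\mathbf E\Big(\sum u_i\Big)^p. \tag{7}$$
Third, if $u_i$ are adapted and $|\lambda u_i|\le1/2$, then
$$\mathbf E\exp\Big(\lambda\sum(u_i-\mathbf E_iu_i)-\lambda^2\sum u_i^2\Big)\le1. \tag{8}$$
Indeed, $e^{v-v^2}\le1+v$ for $|v|\le1/2$, so $\mathbf E_ie^{\lambda u_i-\lambda^2u_i^2}\le e^{\lambda\mathbf E_iu_i}$.

**Lemma 3.** *Let $y>0$, $b:=y/L$ and $a_i:=\mathbf E_i\big[|\xi_i|\mathbf 1(|\xi_i|>b)\big]$. For every nonrandom set of indices $G$,*
$$\mathbf P\Big(\max_G|\xi_i|\le b,\ \sum_Ga_i>y/2\Big)\le(2p/y)^p\sum_G\mathbf E|\xi_i|^p, \tag{9}$$
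$$\mathbf P\Big(\sum_G\xi_i^2\le b^2,\ \sum_Ga_i\le y/2,\ \Big|\sum_G\xi_i\Big|>y\Big)\le2e^{(1-L)/4}. \tag{10}$$

*Proof.* Let $\tau$ be the first $i\in G$ with $|\xi_i|>b$, and $\tau=\infty$ if there is none. Apply (7) to
$$u_i:=|\xi_i|\mathbf 1(|\xi_i|>b)\mathbf 1(i\in G,\ i\le\tau).$$
At most one term is nonzero, so $(\sum u_i)^p\le\sum_G|\xi_i|^p$. On $\{\tau=\infty\}$ we have $\sum\mathbf E_iu_i=\sum_Ga_i$. Markov's inequality gives (9).

Now put $u_i:=\xi_i\mathbf 1(|\xi_i|\le b)$ for $i\in G$. Since $\mathbf E_i\xi_i=0$, we have $|\mathbf E_iu_i|\le a_i$. On the event in (10), $u_i=\xi_i$ for all $i\in G$, and so $|\sum_G(u_i-\mathbf E_iu_i)|>y/2$. Use (8) with $\lambda=\pm1/(2b)$. $\square$

For a model in $\mathcal P(\alpha,p,A)$, put
$$l(j):=\lceil(j+\log_2A)/\alpha\rceil .$$
Then $l(j)\ge j$, and $f$ oscillates by at most $2^{-j}$ on each cube of $\mathcal B_{l(j)}$. Since $1/(2\gamma)=1+k(1/2+1/p)/\alpha$, we have
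$$\Delta_j:=2^j\,2^{kl(j)/p}N_{l(j)}^{-1/2}\le Cn^{-1/2}2^{j/(2\gamma)}. \tag{11}$$

**Lemma 4.** *Let $K\ge2$, $W\ge1$ and $j^*\ge l_0$ satisfy $2^{j^*}\le n^\gamma/W$ and*
$$KpA\,n^{1/p}\le T_j\le2^{-j}N_{l(j)}\qquad\text{for } l_0\le j\le j^*. \tag{12}$$
*Then, uniformly over $\mathcal P(\alpha,p,A)$,*
$$\mathbf P\big(\|\hat f_n-f\|_\infty>21\cdot2^{-j^*}\big)\le6K^{-2}+CW^{-2}+o(1).$$

*Proof.* Throughout, $l_0\le j\le j^*$, and $n$ is so large that $L\ge2A$. Thus $|\xi_i|\le Z_i$ and $\mathbf EZ_i^p\le(2L)^p$. By (12), $l(j)\le\ell$. As $1/(2\gamma)\ge1$, (11) gives $\Delta_j\le C2^{j-j^*}/W$.

*Step 1: averages over quiet cubes are accurate.* Let $E_1$ be the event that $|\bar\xi_B|\le2^{-j}$ for all $j$ and all $j$-quiet $B$.

The numbers $y_{jl}$ that can occur for quiet cubes are powers of two, and they are at least $KpAn^{1/p}$. Apply (9) once for each such power $y$ and each $G\in\mathcal B_{l_0}$. The total probability of these events is at most
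$$\sum_y(2pA/y)^pn\le\tfrac43(2/K)^p\le6K^{-2}.$$
Outside them, every $j$-quiet cube $B\in\mathcal B_l$ satisfies $\sum_Ba_i\le\sum_{B^*}a_i\le y_{jl}/2$, where the $a_i$ correspond to $y=y_{jl}$.

Now apply (10) to each of the $O(n\ell)$ pairs $(j,B)$. Since $e^{-L/4}=n^{-2}$, we obtain $\mathbf P(E_1^c)\le6K^{-2}+o(1)$.

*Step 2: all averages at coarse levels are accurate.* Let $E_2$ be the event that $|\bar\xi_B|\le2^{-j}$ for all $j$, all $l\le l(j)$ and all $B\in\mathcal B_l$. By (6),
$$\mathbf P(E_2^c)\le C\sum_j\sum_{l\le l(j)}2^{kl}2^{jp}N_l^{-p/2}\le C\sum_j\Delta_j^p\le CW^{-2}. \tag{13}$$

*Step 3: the cubes that reveal the bias are quiet.* For each $j$ and each $l_0\le l<l(j)$, choose cubes $B\in\mathcal B_l$ and $B'\in\mathcal B_{l(j)}$, with $B'\subset B$, that maximize $|\bar f_B-\bar f_{B'}|$. These cubes are nonrandom because $f$ is nonrandom. Let $E_3$ be the event that all of them are $j$-quiet for the corresponding $j$.

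Consider one of these cubes, $Q$, of level $m\le l(j)$. The condition $y_{jm}\ge T_j$ holds by (12), and in particular $y_{jm}\ge n^{1/p}$. Markov's inequality gives
$$\mathbf P\Big(\sum_QZ_i^2>(y_{jm}/L)^2\Big)\le\frac{4L^4\,4^j}{N_{l(j)}}=4L^4\Delta_j^2\,2^{-2kl(j)/p}\le CL^42^{-2kl_0/p},$$
$$\mathbf P\Big(\max_{Q^*}Z_i>y_{jm}/L\Big)\le N_{l_0}(2L^2)^pn^{-1}=(2L^2)^p2^{-kl_0}.$$
There are $O(\ell^2)$ cubes to consider, $L=O(\ell)$, and $l_0\ge\sqrt\ell$. Hence $\mathbf P(E_3^c)=o(1)$.

*Step 4: the selection rules.* Work on $E_1\cap E_2\cap E_3$. For $j$-quiet cubes $B'\subset B\in\mathcal B_{l(j)}$, we have $|\bar Y_B-\bar Y_{B'}|\le3\cdot2^{-j}$. So level $l(j)$ is not rejected, and $\hat l_j\le l(j)$.

Suppose that $\hat l_j<l(j)$. The pair chosen in Step 3 for this level is quiet and does not cause rejection. Therefore $|\bar f_B-\bar f_{B'}|\le5\cdot2^{-j}$ for that pair. By maximality, the same is true for every nested pair of these two levels.

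In either case, $|\bar f_B-f(t)|\le6\cdot2^{-j}$ for $t\in B\in\mathcal B_{\hat l_j}$. Adding the noise, which is controlled by $E_2$, we get
$$\|\tilde f_j-f\|_\infty\le7\cdot2^{-j}\qquad\text{for all } l_0\le j\le j^*. \tag{14}$$
By (14), the index $j^*$ passes the test in rule 3, so $\hat\jmath\ge j^*$. Hence $\|\hat f_n-\tilde f_{j^*}\|_\infty\le14\cdot2^{-j^*}$, and the lemma follows. $\square$

*Sufficiency in Theorem 1.* Let $\eta\in(0,1)$ and $K:=(12/\eta)^{1/2}$. Call $\theta'=(\alpha',p')\in\mathcal A$ *active at $j$* if
$$p'\le\log n\qquad\text{and}\qquad 2^j\le\frac{n^{g(\theta')}}{2^kKp'} .$$
Let $T_j$ be the supremum of $Kp'n^{1/p'}$ over the active pairs, and put $T_j:=1$ if there are none.

Fix $\theta=(\alpha,p)\in\mathcal A$ and $W\ge1$. Let $j^*$ be the largest integer with $2^{j^*}\le n^{g(\theta)}/(2^kKpW)$. By (3), $2^{j^*}\le n^\gamma/W$. For large $n$, we have $j^*\ge l_0$, and $\theta$ is active at every $j\le j^*$. This gives the left inequality in (12).

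For the right inequality, let $j\le j^*$, let $\theta'$ be active at $j$, and put $\bar p:=\min(p,p')$. We claim that
$$2^j\le\frac{n^{\Gamma(\alpha,\bar p)}}{2^kK\bar p}.$$
If $p'\le p$, then $2^j\le n^{\min\{g(\theta),g(\theta')\}}/(2^kKp')$, and (4) applies. If $p'>p$, use $g(\theta)\le\Gamma(\alpha,p)$. It follows that
$$2^{-j}N_{l(j)}\ge2^{-k}n\,2^{-j(\alpha+k)/\alpha}\ge K\bar p\,n^{1/\bar p}\ge Kp'n^{1/p'} .$$
The last step holds because $x\mapsto xn^{1/x}$ decreases on $[2,\log n]$.

Thus (12) holds. Lemma 4, with $W$ so large that $CW^{-2}\le\eta/2$, completes the proof. $\square$

*Proof of Theorem 2.* Let $\rho_n$ be the asserted rate, and let $j^*$ be the largest integer with $2^{-j^*}\ge W\rho_n$. Then $2^{j^*}\le n^\gamma/W$. The left inequality in (12) holds for every fixed $K$ once $n$ is large. For $j\le j^*$,
$$2^{-j}N_{l(j)}\ge cn\,2^{-j(\alpha+k)/\alpha}\ge cW\,T_j ,$$
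so the right inequality holds for large $W$. Apply Lemma 4. The last assertion follows from (5) and the strict inequality $\gamma<\alpha/(2\alpha+k)$. $\square$

*Proof of Corollaries 1–3.* Both $\gamma$ and $\Gamma$ increase in each argument. If $\theta\le\theta'$ coordinatewise, then $\gamma(\theta)\le\Gamma(\theta)\le\min\{\Gamma(\alpha,p'),\Gamma(\alpha',p)\}$. This proves Corollary 1.

In Corollary 2, if $p_0\ge2+k/\alpha_0$, then (5) gives $\gamma(\alpha,p)\le\Gamma(\alpha,p')$ throughout the family. Otherwise, since $\alpha_0\le1/2$,
$$\Gamma(\alpha_0,p_0)<\frac{\alpha_0}{2\alpha_0+k}\le\frac1{2+2k}\le\gamma(1,p_0).$$
So (4) fails for $\theta'=(1,p_0)$ and $\theta=(\alpha_0,p)$ with large $p$.

For Corollary 3, choose $\alpha$ so small that $p<2+k/\alpha$ and $\Gamma(\alpha,p)<u$. Apply Lemma 2 with Gaussian $\zeta_i$. By (5) and the hypothesis, its second probability tends to zero. $\square$

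### Proof of Theorem 3

*Part (a).* Lemma 1 applies because $\mathcal P(\theta)\subset\mathcal P^*(\theta)$. Bound (13) does not involve $f$. Hence $f^*_{l(j)}$, with $2^j$ of order $n^\gamma/W$, attains the rate.

*Part (b).* For a vector $v\in\mathbb R^n$, define the norm
$$U_l(v):=\Big(\sum_{B\in\mathcal B_l}\Big(\sum_{i\in B}v_i^2\Big)^{p_1/2}\Big)^{1/p_1}\le\sum_i|v_i| .$$
Put $z:=((p_1/2+3)\log\log n)^{1/2}$.

**Lemma 5.** *Let $d_i$ be martingale differences with $|d_i|\le x/\log n$, where $x>0$ is nonrandom. For large $n$ and every $l$,*
$$\mathbf P\Big(U_l(d)\le x,\ \max_{B\in\mathcal B_l}\Big|\sum_Bd_i\Big|>(5+2z)x\Big)\le\frac2n+\frac2{\log^3n}.$$

*Proof.* Let $\tau_B$ be the first time at which the running sum of the $d_i^2$, $i\in B$, exceeds $x^2/\log n$. Split the sum over $B$ into the part up to and including $\tau_B$ and the remainder.

The first part has sum of squares at most $2x^2/\log n$. By (8) with $\lambda=\pm\log n/(2x)$, its absolute value exceeds $5x$ with probability at most $2n^{-2}$. There are at most $n$ cubes.

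On $\{U_l(d)\le x\}$, at most $(\log n)^{p_1/2}$ of the times $\tau_B$ are finite, and every remainder has sum of squares at most $x^2$. List the cubes in increasing order of their finite times $\tau_B$. For each fixed $m$, the event that $i$ belongs to the remainder of the $m$-th cube is determined before time $i$. So (8), with $\lambda=\pm z/x$, applies to that remainder. The probability that its absolute value exceeds $2zx$ while $U_l(d)\le x$ is at most $2e^{-z^2}$. Sum over $m\le(\log n)^{p_1/2}$. $\square$

Put $T:=n^{1/p_0}$, and let $|Y|+1$ denote the vector with entries $|Y_i|+1$. Call level $l$ *safe for $j$* if
$$y_{jl}\ge T\log^3n\qquad\text{and}\qquad U_l(|Y|+1)\le y_{jl}/(20z).$$
Redefine $\hat l_j$ as the largest safe level, or as $l_0$ if there is none. Keep rule 3 unchanged.

Put $d_i:=\xi_i\mathbf 1(|\xi_i|\le T)-\mathbf E_i[\xi_i\mathbf 1(|\xi_i|\le T)]$. Then $|d_i|\le2T$ and $\mathbf E\sum|\xi_i-d_i|\le2nT^{1-p_0}=2T$. So $\sum|\xi_i-d_i|\le T\log n$ with probability $1-o(1)$.

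On this event, for large $n$, every safe pair satisfies $U_l(d)\le x:=y_{jl}/(10z)$. Here we used $|\xi_i|\le|Y_i|+1$. Apply Lemma 5 to the $O(\log^2n)$ pairs with $y_{jl}\ge T\log^3n$. Since $(5+2z)x+T\log n\le y_{jl}$ for large $n$, with probability $1-o(1)$,
$$\max_{B\in\mathcal B_l}|\bar\xi_B|\le2^{-j}\qquad\text{for all safe pairs }(j,l). \tag{15}$$

Let $j^*$ be the largest integer with $2^{j^*}\le(n/\log\log n)^\gamma/W$, and let $j\le j^*$. Since $\gamma<\Gamma(\alpha,p_0)$, the level $l=l(j)$ satisfies $y_{jl}\ge T\log^3n$ for large $n$.

For $\Lambda\ge1$, the event $\sum|\xi_i|^p\le\Lambda^pn$ has probability at least $1-\Lambda^{-2}$. On this event, Hölder's inequality, $p\le p_1$ and (11) give
$$\frac{U_l(|Y|+1)}{y_{jl}}\le\frac{N_l^{1/2-1/p}(\Lambda+2)n^{1/p}}{2^{-j}N_l}=(\Lambda+2)\Delta_j\le\frac{C(\Lambda+2)}{W\sqrt{\log\log n}} .$$
For large $W$, level $l(j)$ is therefore safe for every $j\le j^*$. Hence $\hat l_j\ge l(j)$, and (15) implies (14). Conclude as in Lemma 4.

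*Part (c).* Choose a nondegenerate arc in $\mathcal A$ on which $\gamma$ has a constant value $t$. It can be parametrized as $(\beta,q(\beta))$, where $\beta$ ranges over an interval $I$. Put
$$J:=\lfloor\sqrt{\log n}\rfloor,\qquad\rho:=(\log J/n)^t .$$
Let $c_1,c_2\in(0,1)$ be small constants depending only on $k$ and $p_1$, to be specified below.

Suppose that (c) is false, and take estimators corresponding to $\eta=1/100$. For every $\beta\in I$ and all sufficiently large $n$,
$$\sup_{\mathcal P^*(\beta,q(\beta))}\mathbf P(\|\hat f_n-f\|_\infty\ge c_2\rho/4)\le1/50. \tag{16}$$
By countable subadditivity, there are $n_0$ and a subset of $I$ of outer measure $\mu>0$ on which (16) holds for all $n\ge n_0$. This subset contains points $\beta_1<\dots<\beta_J$ with gaps at least $\mu/(2J)$.

Put $q_v:=q(\beta_v)$ and $h_v:=\rho^{1/\beta_v}$. For large $n$, we have $h_{v+1}\ge2h_v$ and $h_J\le1/4$. The identity $\gamma(\beta_v,q_v)=t$ shows that
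$$\sigma_v:=c_1h_v^{-k/q_v}=c_1\rho\,(nh_v^k/\log J)^{1/2}.$$
In particular, $\sigma_v$ increases with $v$.

Let $x$ be uniform on $[0,1/2]^k$, and let $e_1$ be the first coordinate vector. Consider the disjoint open cubes
$$B_v:=x+(h_1+\dots+h_{v-1})e_1+(0,h_v)^k\subset\Theta .$$
We have $\mathbf P(X_i\in B_v)\le(2h_v)^k$. By the assumed numbering, all observations in $B_v$ precede those in $B_{v+1}$. Put $\phi_v(s):=c_2\,\mathrm{dist}(s,\mathbb R^k\setminus B_v)^{\beta_v}$. Then $c_2\rho/2\le\|\phi_v\|_\infty\le c_2\rho$.

For $1\le v\le J$, define the model $\mathbf Q_v$ as follows. The regression function is $\phi_v$. Given $x$, the errors are independent, with law $N(0,\sigma_m^2)$ in $B_m$ for $m\le v$, and they vanish elsewhere. For small $c_1$,
$$\mathbf E|\xi_i|^{q_v}\le C\sum_{m\le v}h_m^k\sigma_m^{q_v}\le2Ch_v^k\sigma_v^{q_v}=2Cc_1^{q_v}\le1 .$$
Thus $\mathbf Q_v\in\mathcal P^*(\beta_v,q_v)$.

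Given $x$, let $R_v$ be the likelihood ratio of the Gaussian observations in $B_v$ with mean $\phi_v$ against those with mean zero, both with variance $\sigma_v^2$. In the model $\mathbf Q_0$, put $f\equiv0$ and generate the same Gaussian errors successively in $B_1,B_2,\dots,B_J$. After completing $B_v$, stop with probability $\min(1,R_v/J)$. All remaining errors, and all errors outside the cubes, are zero.

By the ordering of the cubes, these errors are martingale differences. Their absolute moments do not exceed those under $\mathbf Q_J$. So $\mathbf Q_0\in\mathcal P^*(\beta_J,q_J)$.

Since $\min(1,R_v/J)\le R_v/J$, every event $E$ determined by the data satisfies
$$\mathbf Q_0(E,\ \text{stop after }B_v)\le J^{-1}\mathbf Q_v(E).$$
Take $E:=\{\|\hat f_n\|_\infty<c_2\rho/4\}$. By (16), $\mathbf Q_0(E^c)\le1/50$ and $\mathbf Q_v(E)\le1/50$ for $v\ge1$. Therefore
$$\mathbf Q_0(\text{stop})\le1/25. \tag{17}$$

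On the other hand, put $H_v:=\sigma_v^{-2}\sum_i\phi_v(X_i)^2$. For small $c_2$,
$$\mathbf EH_v\le2^k(c_2/c_1)^2\log J\le\log J .$$
So $H_v\le2\log J$ with probability at least $1/2$.

Let $\pi_v$ be the conditional probability, given $x$, of stopping after $B_v$ once it is reached. Then
$$J^{-1}\mathbf Q_v(R_v\le J\mid x)\le\pi_v\le J^{-1}.$$
Under $\mathbf Q_v$, given $x$, the variable $\log R_v$ is Gaussian with mean $H_v/2$. Hence $\pi_v\ge1/(2J)$ when $H_v\le2\log J$, and so $\mathbf E\pi_v\ge1/(4J)$. Since $\sum\pi_v\le1$,
$$\mathbf Q_0(\text{stop})=\mathbf E\Big(1-\prod_v(1-\pi_v)\Big)\ge\frac12\sum_v\mathbf E\pi_v\ge\frac18 .$$
This contradicts (17) and completes the proof. $\square$
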